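# A Short Proof of the Approximation Bounds for Radar Code Design with a Peak to Average Power Ratio Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the maximization of a positive semidefinite Hermitian form under a Peak to Average power Ratio (PAR) and an energy constraint. De Maio, Huang, Piezzo, Zhang, and Farina showed that Gaussian randomization of an optimal solution of the Semidefinite Programming (SDP) relaxation achieves, on average, at least $\pi/4$ of the optimum. We give a proof that does not examine the joint distribution of any two code elements. Optimality of the SDP solution makes the linear rule a top eigenvector of a $2\times2$ form, and the bound follows from one scalar integral. The same argument gives the ratio $M^2\sin^2(\pi/M)/(4\pi)$ for $M\ge2$ phase levels, and $2/\pi$ for $M=2$ when the objective matrix is real. A counterexample shows that the binary bound $2/\pi$, stated in the original paper without this restriction, is false for complex matrices. Finally, we rederive the exact mean of the objective for continuous phases, and NP-hardness for continuous, binary, and ternary phases at any fixed rational PAR level.

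**Index Terms**

Radar Waveform Design, Semidefinite Programming Relaxation, Randomized Algorithm, Approximation Bound, Rayleigh Principle.

## I. Introduction

A radar transmitter can shape its code to the disturbance, but its amplifier limits the power of each pulse. Maximizing the Signal to Noise Ratio (SNR) under this limit is a non-convex quadratic problem. In [1], it is handled by SDP relaxation and Gaussian randomization, in the tradition of [2]. The main guarantee, [1, Proposition 3.5], is that the expected objective is at least $\pi/4$ times the optimum. Its phase quantized counterpart is [1, Proposition 5.3].

The constants have a longer history. The ratio $2/\pi$ for real problems is due to Rietz [3] and Nesterov [4], the ratio $\pi/4$ appears in [5], [6], and the ratios for finite alphabets appear in [6], [7]. The analyses of the randomized code in [4], [6], [7] share a step: for each pair of code elements, they compute a correlation from the bivariate Gaussian law.

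In this paper, we remove that step. The randomized code is obtained by applying one scalar rule to every entry of a random vector. Any rule of unit power yields a feasible point of the relaxation, and the linear rule yields the optimal one. The linear rule is therefore a top eigenvector, and any other rule retains at least the squared cosine of its angle with it. For the rule $x\mapsto x/|x|$, that squared cosine is $\pi/4$. Appendices B and C contain the entire proof.

The paper is organized as follows. Section II states the problems and reviews the earlier proofs. Sections III and IV treat continuous and quantized phases. Section V compares the argument with the shortest earlier one known to us, and Section VI concludes.

### A. Notation

Vectors and matrices are in boldface. The symbols $(\cdot)^*$, $(\cdot)^T$, and $(\cdot)^H$ denote conjugate, transpose, and conjugate transpose, and $j=\sqrt{-1}$. We take $\arg x\in[0,2\pi)$, with $\arg0=0$. A scalar function acts on a vector entry by entry. The optimal value of a problem is $v(\cdot)$, and $\mathcal N_{\mathbb C}(\mathbf 0,\mathbf Z)$ is the circular complex Gaussian law with covariance $\mathbf Z$.

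## II. System Model and Formulation of the Problems

For a known target Doppler, the SNR of a code $\mathbf c\in\mathbb C^N$ is proportional to $\mathbf c^H\mathbf R\mathbf c$, where $\mathbf R$ depends on the disturbance covariance and the steering vector [1]. We assume only that $\mathbf R\succeq\mathbf 0$. Given $1\le\gamma\le N$, the PAR constrained Waveform Design Problem (WDP) is

$$
\max_{\mathbf c}\ \mathbf c^H\mathbf R\mathbf c\quad\text{s.t.}\quad |c_i|^2\le\gamma,\ i=1,\dots,N,\qquad\|\mathbf c\|^2=N. \tag{P}
$$

For an integer $M\ge2$, problem $(\mathrm P_M)$ also requires each $\arg c_i$ to be a multiple of $2\pi/M$. The Doppler robust problems of [1], for which no bound is claimed there, are not considered.

Before proceeding, we describe the three closest lines of earlier work.

1) The proof in [1] rests on [6], which extends the method of [4]. The correlation of two rounded entries is computed exactly and expanded in a series, whose terms are positive semidefinite by the Schur product theorem.

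2) The shortest analysis of the randomized code known to us is Rietz's method [3], developed in [8] and applied to complex phases in [7]; see also [9, Section 3]. It computes the correlation between a rounded entry and every unrounded one, and then expands a square. Discarding the part of the rounded vector that is orthogonal to the Gaussian one, as we also do, is Rietz's idea.

3) The classical proof of the little Grothendieck inequality [10, Section 5] needs only the first absolute moment of a Gaussian variable, as ours does. It compares optimal values by duality. The code it produces takes its phases from $\mathbf R$ times the random vector, so it does not directly analyze the algorithm of [1].

That an SDP optimum satisfies an eigenvector equation is also familiar, from complementary slackness. Our contribution is to use this idea on a plane of scalar rounding rules, which needs no dual problem. We have not found this argument in the literature.

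## III. PAR Constrained WDP

We first record why an approximation algorithm is called for.

*Proposition 3.1:* For every fixed rational $\gamma\ge1$, problem (P) with $\mathbf R\succeq\mathbf 0$ is NP-hard.

*Proof:* See Appendix A. ■

### A. Approximation algorithm via relaxation and randomization

The SDP relaxation of (P) and of $(\mathrm P_M)$ is

$$
\max_{\mathbf C}\ \operatorname{tr}(\mathbf R\mathbf C)\quad\text{s.t.}\quad C_{ii}\le\gamma,\ i=1,\dots,N,\qquad\operatorname{tr}(\mathbf C)=N,\qquad\mathbf C\succeq\mathbf 0. \tag{1}
$$

Its feasible set is compact and contains $\mathbf I$, so it has an optimal solution $\mathbf C^\star$. Let $v^\star=\operatorname{tr}(\mathbf R\mathbf C^\star)$. Taking $\mathbf C=\mathbf c\mathbf c^H$ shows that $v^\star\ge v(\mathrm P)\ge v(\mathrm P_M)$.

Let $d_i=\sqrt{C^\star_{ii}}$ and $\mathbf D=\operatorname{Diag}(d_1,\dots,d_N)$. Define $Z_{ik}=C^\star_{ik}/(d_id_k)$ if $d_id_k>0$, and $Z_{ik}=\delta_{ik}$ otherwise. Then $\mathbf Z$ is the direct sum of a rescaled principal submatrix of $\mathbf C^\star$ and an identity matrix. Since $|C^\star_{ik}|\le d_id_k$, we obtain

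$$
\mathbf Z\succeq\mathbf 0,\qquad Z_{ii}=1,\qquad\mathbf D\mathbf Z\mathbf D=\mathbf C^\star. \tag{2}
$$

This is the covariance matrix used in [1], whose procedure reads as follows.

**Algorithm 1** Gaussian randomization with a rule $\varphi$ of unit modulus

1. Solve (1), and form $\mathbf D$ and $\mathbf Z$.
2. Draw $\boldsymbol\xi\sim\mathcal N_{\mathbb C}(\mathbf 0,\mathbf Z)$.
3. Output $\mathbf c=\mathbf D\varphi(\boldsymbol\xi)$.

For (P), the rule is $u(x)=e^{j\arg x}$. The output is feasible because $|c_i|=d_i$.

### B. Approximation bound

All the bounds come from the next lemma, which does not assume a Gaussian law.

*Lemma 3.2:* Let $\mathbf R\succeq\mathbf 0$, and let $\mathbf D$ be formed from an optimal solution of (1). Let $\boldsymbol\xi$ be a random vector whose entries all have the law of one variable $g$, with $E[|g|^2]=1$, and suppose that $E[(\mathbf D\boldsymbol\xi)^H\mathbf R(\mathbf D\boldsymbol\xi)]=v^\star$. Then, for every Borel function $\varphi$ of unit modulus, $\mathbf c=\mathbf D\varphi(\boldsymbol\xi)$ satisfies

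$$
E[\mathbf c^H\mathbf R\mathbf c]\ge\big|E[g^*\varphi(g)]\big|^2\,v^\star. \tag{3}
$$

*Proof:* See Appendix B. ■

Evaluating the scalar expectation gives the main result.

*Proposition 3.3:* For $\mathbf R\succeq\mathbf 0$, the output of Algorithm 1 with $\varphi=u$ satisfies

$$
E[\mathbf c^H\mathbf R\mathbf c]\ge\frac\pi4\operatorname{tr}(\mathbf R\mathbf C^\star)\ge\frac\pi4\,v(\mathrm P). \tag{4}
$$

*Proof:* See Appendix C. ■

The statement in [1, Proposition 3.5] also displays the exact value of the left side of (4). This value comes from a known correlation formula [11], [6], and it plays no role in our bounds. We prove it so that the whole statement is covered.

*Proposition 3.4:* The output of Algorithm 1 with $\varphi=u$ satisfies $E[\mathbf c^H\mathbf R\mathbf c]=\operatorname{tr}(\mathbf R\mathbf DF(\mathbf Z)\mathbf D)$, where $F$ is applied entry by entry and

$$
F(\rho)=\frac\pi4\sum_{l=0}^\infty\binom{2l}{l}^2\frac{\rho\,|\rho|^{2l}}{16^l\,(l+1)},\qquad|\rho|\le1. \tag{5}
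$$

*Proof:* See Appendix D. ■

## IV. PAR Constrained and Phase Quantized WDP

The quantized problem is hard already for the smallest alphabets.

*Proposition 4.1:* For every fixed rational $\gamma\ge1$, problems $(\mathrm P_2)$ and $(\mathrm P_3)$ with $\mathbf R\succeq\mathbf 0$ are NP-hard.

*Proof:* See Appendix A. ■

For $(\mathrm P_M)$, the rule of [1] rounds the phase down to the grid:

$$
\mu(x)=\exp\left(j\frac{2\pi}{M}\left\lfloor\frac{M\arg x}{2\pi}\right\rfloor\right).
$$

*Proposition 4.2:* For $\mathbf R\succeq\mathbf 0$ and $M\ge2$, the output of Algorithm 1 with $\varphi=\mu$ is feasible for $(\mathrm P_M)$ and satisfies

$$
E[\mathbf c^H\mathbf R\mathbf c]\ge\kappa_M\operatorname{tr}(\mathbf R\mathbf C^\star)\ge\kappa_M\,v(\mathrm P),\qquad\kappa_M=\frac{M^2\sin^2(\pi/M)}{4\pi}. \tag{6}
$$

If $M=2$ and $\mathbf R$ is real, then $\kappa_2=1/\pi$ can be replaced by $2/\pi$.

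*Proof:* See Appendix E. ■

For $M\ge3$, this is exactly [1, Proposition 5.3]. For $M=2$, that proposition asserts (6) with the constant $2/\pi$ for every $\mathbf R$. Our statement is narrower because that assertion is false. Take $N=2$, any $\gamma\in[1,2]$, and

$$
\mathbf R=\begin{bmatrix}3&-2j\\2j&3\end{bmatrix}\succ\mathbf 0.
$$

Every feasible binary code is real and has objective $3\|\mathbf c\|^2=6$. The code $[1,j]^T$ has objective $10$, so $\frac2\pi v(\mathrm P)\ge20/\pi>6$.

The ratio $2/\pi$ can still be attained relative to the binary optimum. For real codes, $\mathbf c^H\mathbf R\mathbf c=\mathbf c^T\Re(\mathbf R)\mathbf c$, and $\Re(\mathbf R)\succeq\mathbf 0$. Hence, running Algorithm 1 on $\Re(\mathbf R)$ gives an expected objective of at least $\frac2\pi v(\mathrm P_2)$ for every $\mathbf R\succeq\mathbf 0$.

## V. Comparison with Rietz's Method

Let $a=E[g^*\varphi(g)]$. Rietz's method has three steps. It evaluates $a$; it proves the bivariate Gaussian identity

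$$
E[\varphi(\xi_i)\xi_k^*]=aZ_{ik}\qquad\text{for all }i,k, \tag{7}
$$

known in signal processing as Bussgang's theorem [12]; and it expands the second moment matrix of $\varphi(\boldsymbol\xi)-a\boldsymbol\xi$. Our proof keeps the first step. It replaces the other two by Rayleigh's principle in dimension two, so that the only property of the Gaussian law it uses is the value of one scalar integral.

Identity (7) is not implicit in Lemma 3.2, since it can fail under the hypotheses of the lemma. For example, take $N=2$, $\gamma=1$, and $\mathbf R=\mathbf C^\star=\mathbf I$. Let $\sqrt{8/5}\,\boldsymbol\xi$ equal $\pm[1,1]^T$ with probability $2/5$ each, and $\pm[2,-2]^T$ with probability $1/10$ each. The entries have the same law and $E[\boldsymbol\xi\boldsymbol\xi^H]=\mathbf I$, yet $E[u(\xi_1)\xi_2^*]\ne0$.

The saving comes from using the optimality of $\mathbf C^\star$, a hypothesis of [1] that Rietz's method does not need. That method also covers a merely feasible matrix of value $(1-\epsilon)v^\star$, for which it gives the ratio $|a|^2(1-\epsilon)$. Our argument is stable too, but with a weaker dependence on $\epsilon$.

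*Proposition 5.1:* Let $\mathbf R\succeq\mathbf 0$ and $v^\star>0$. If Algorithm 1 uses a feasible matrix of value $(1-\epsilon)v^\star$ in place of $\mathbf C^\star$, with $\epsilon\le|a|^2$, then $E[\mathbf c^H\mathbf R\mathbf c]\ge(|a|-\sqrt\epsilon)^2v^\star$.

*Proof:* See Appendix F. ■

## VI. Conclusions

We have derived the approximation bounds for PAR constrained code design from the optimality of the SDP solution and the law of a single random entry. One lemma covers continuous and quantized phases. The guarantees of [1] are recovered in full, except for the binary bound with a complex objective matrix, which we have disproved and corrected. The lemma uses only that the constraints act on the diagonal of the relaxed matrix. It therefore applies unchanged to other constraints on the pulse powers, provided that the relaxation attains its optimum.

## Appendix

### A. Proof of Propositions 3.1 and 4.1

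The zero padding and the quadratic penalty below follow [1]. The encoding of colorings is that of Lee and Watrous [13].

*Proof:* Let $\mathbf B$ be an integer matrix with $n$ columns. Append zero columns until $N=\gamma n$ is an integer. Set $\lambda=1+\sum_{i,k}B_{ik}^2$ and

$$
\mathbf R=(\lambda\mathbf I_n-\mathbf B^T\mathbf B)\oplus\mathbf 0_{N-n}\succeq\mathbf 0.
$$

If $\mathbf x$ collects the first $n$ entries of a feasible code $\mathbf c$, then

$$
\mathbf c^H\mathbf R\mathbf c=\lambda\|\mathbf x\|^2-\|\mathbf B\mathbf x\|^2\le\lambda N.
$$

Equality holds exactly when $\mathbf B\mathbf x=\mathbf 0$ and $|x_i|^2=\gamma$ for all $i$. Thus, the optimal value is $\lambda N$ if and only if the kernel of $\mathbf B$ contains a vector whose entries have unit modulus and admissible phases.

For $M=2$ and a single row $\mathbf B$, this is the NP-complete partition problem [14].

For continuous phases or $M=3$, take a graph and introduce one variable for each vertex and each edge. Let $\mathbf B\mathbf x=\mathbf 0$ consist of the equations $x_p+x_q+x_e=0$, one for each edge $e=\{p,q\}$. A proper 3-coloring by cube roots of unity gives a solution, with $x_e$ the root missing from its endpoints. Conversely, a solution of unit modulus has $|x_p+x_q|=1$, so $x_p/x_q=e^{\pm j2\pi/3}$ on every edge. Then $p\mapsto\lfloor3\arg(x_p)/(2\pi)\rfloor$ is a proper 3-coloring. Since 3-colorability is NP-complete [14], the claims follow. ■

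### B. Proof of Lemma 3.2

*Proof:* Let $\mathcal H$ be the span of $f_0(x)=x$ and $\varphi$, with inner product $\langle f,h\rangle=E[f(g)^*h(g)]$. Functions that agree almost surely are identified. Both $f_0$ and $\varphi$ are unit vectors. On $\mathcal H$, consider the positive semidefinite Hermitian form

$$
Q(f)=E[\mathbf x_f^H\mathbf R\,\mathbf x_f],\qquad\mathbf x_f=\mathbf Df(\boldsymbol\xi).
$$

If $\|f\|=1$, the matrix $E[\mathbf x_f\mathbf x_f^H]\succeq\mathbf 0$ has diagonal entries $d_i^2E[|f(g)|^2]=C^\star_{ii}$. It is therefore feasible for (1), and

$$
Q(f)\le v^\star=Q(f_0).
$$

A unit vector that maximizes a Hermitian form is an eigenvector, so $f_0$ is an eigenvector of $Q$ with eigenvalue $v^\star$. The other eigenvalue, if there is one, is nonnegative. Hence $Q(\varphi)\ge v^\star|\langle f_0,\varphi\rangle|^2$, which is (3). ■

### C. Proof of Proposition 3.3

*Proof:* By (2), each $\xi_i$ has the law of $g\sim\mathcal N_{\mathbb C}(0,1)$, and $\mathbf D\boldsymbol\xi$ has covariance $\mathbf C^\star$. Thus Lemma 3.2 applies, with

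$$
E[g^*u(g)]=E[|g|]=\int_0^\infty2r^2e^{-r^2}\,dr=\frac{\sqrt\pi}2.\qquad■
$$

### D. Proof of Proposition 3.4

*Proof:* It suffices to show that $E[u(\xi_i)u(\xi_k)^*]=F(\rho)$, where $\rho=Z_{ik}$.

First let $s=1-|\rho|^2>0$. The pair $(\xi_i,\xi_k)$ has density

$$
\frac1{\pi^2s}\exp\left(-\frac{|x|^2+|y|^2-\rho x^*y-\rho^*xy^*}{s}\right).
$$

Rescaling both variables by $\sqrt s$ leaves their phases unchanged. With $g,h$ independent $\mathcal N_{\mathbb C}(0,1)$ variables, this gives

$$
E[u(\xi_i)u(\xi_k)^*]=s\,E\left[u(g)u(h)^*\sum_{m,l\ge0}\frac{(\rho g^*h)^m(\rho^*gh^*)^l}{m!\,l!}\right].
$$

The series is dominated by the integrable function $e^{|\rho|(|g|^2+|h|^2)}$. Averaging over the phases leaves only the terms with $m=l+1$. Since $E[|g|^{2l+1}]=\Gamma(l+\frac32)$, the right side equals

$$
(1-|\rho|^2)\sum_{l\ge0}b_l\,\rho|\rho|^{2l},\qquad b_l=\frac{\Gamma(l+\frac32)^2}{l!\,(l+1)!}.
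$$

With $b_{-1}=0$, the identity $(l+\frac12)^2-l(l+1)=\frac14$ gives

$$
b_l-b_{l-1}=\frac{\Gamma(l+\frac12)^2}{4\,l!\,(l+1)!}=\frac\pi4\binom{2l}{l}^2\frac1{16^l(l+1)}.
$$

These are the coefficients in (5).

If $|\rho|=1$, then $\xi_i=\rho\xi_k$ almost surely, and the expectation is $\rho$. Also $F(\rho)=\rho$, because the coefficients telescope to $\lim b_l$, which is $1$ by Stirling's formula. ■

### E. Proof of Proposition 4.2

*Proof:* Feasibility follows from $|c_i|=d_i$ and the definition of $\mu$. For $g\sim\mathcal N_{\mathbb C}(0,1)$, we have $g^*\mu(g)=|g|e^{-j\theta}$, where $\theta$ is uniform on $[0,2\pi/M)$ and independent of $|g|$. Therefore

$$
\big|E[g^*\mu(g)]\big|=\frac{\sqrt\pi}2\cdot\frac M\pi\sin\frac\pi M,
$$

and Lemma 3.2 gives (6).

Now let $M=2$ and let $\mathbf R$ be real. The vector $\boldsymbol\eta=\sqrt2\,\Im(\boldsymbol\xi)$ has standard real normal entries, and $\mu(\boldsymbol\xi)=\operatorname{sign}(\boldsymbol\eta)$ almost surely. Since $\mathbf A=\mathbf D\mathbf R\mathbf D$ is real and symmetric,

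$$
\boldsymbol\xi^H\mathbf A\boldsymbol\xi=\Re(\boldsymbol\xi)^T\mathbf A\,\Re(\boldsymbol\xi)+\Im(\boldsymbol\xi)^T\mathbf A\,\Im(\boldsymbol\xi).
$$

By circularity, the two terms have the same mean, so $E[\boldsymbol\eta^T\mathbf A\boldsymbol\eta]=v^\star$. Lemma 3.2, applied to $\boldsymbol\eta$ and the sign function, gives the constant $(E[|\eta_1|])^2=2/\pi$. ■

### F. Proof of Proposition 5.1

*Proof:* Define $\mathcal H$ and $Q$ as in Appendix B, using the given feasible matrix, and write $Q(f)=v^\star\langle f,Sf\rangle$. The same feasibility argument shows that $0\preceq S\preceq I$, and now $\langle f_0,Sf_0\rangle=1-\epsilon$. From $(I-S)^2\preceq I-S$, we get $\|f_0-Sf_0\|\le\sqrt\epsilon$. From $S^2\preceq S$, we then get

$$
\frac{Q(\varphi)}{v^\star}\ge\|S\varphi\|^2\ge|\langle Sf_0,\varphi\rangle|^2\ge(|a|-\sqrt\epsilon)^2.\qquad■
$$
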